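\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Blind Group Testing with Unequal Viral Loads:\\ Sharp Thresholds for Spatially Coupled Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outcome of a pooled test depends on viral loads, a limit of detection and dispensing errors, which a decoder rarely knows. We study one-stage testing of $n$ samples with $k=\lceil n^\theta\rceil$ positives, i.i.d.\ loads, $ck\ln(n/k)$ pools of a common size proportional to $n/k$, and any fixed test response that is monotone in the loads. Let $H(\beta)$ be the entropy of an outcome when only the weakest fraction $\beta$ of the positives is hidden. On Bernoulli, near-constant column and spatially coupled designs, we show that the smallest minimizer of $cH(\beta)-\beta$ is an asymptotic lower bound on the fraction of positives missed by any decoder that outputs at most $kn^{o(1)}$ samples. On the coupled design, for all but countably many $c$, a near-linear-time decoder comes arbitrarily close to this bound without knowing $k$, the load distribution or the response. For a vanishing miss rate, its number of tests is optimal among all one-stage designs with the same pool size. With a clean-up phase, it also attains the sharp threshold for exact recovery on the coupled design, which we determine. The results are asymptotic and require a resolution parameter of the scheme to be large.
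\end{abstract}

\section{Introduction}
When infections are rare, testing mixtures of specimens finds the infected individuals with far fewer assays than testing everyone \cite{dorfman,survey}. One-stage (non-adaptive) schemes are attractive because all assays run at once. Their theory mostly treats positive samples as interchangeable. Real viral loads, however, span several orders of magnitude. After dilution, one positive may stay far above the limit of detection ($\mathrm{LOD}$), while another changes an outcome only when the pool is already close to it.

For interchangeable positives, very precise results are known. Coja-Oghlan et al.\ \cite{optimal} found the optimal number of noiseless tests and attained it efficiently with a spatially coupled design. Sharp thresholds for constant-column designs and matching efficient algorithms followed for bit-flip noise \cite{chen,spex} and for threshold tests \cite{hofstad,spot}. Each of these algorithms is built for one known channel and a known number $k$ of positives. Cheng et al.\ \cite{cheng} treat any monotone function of the number of positives in a pool, without sharp constants. For an unknown channel, Huleihel et al.\ \cite{blind} analyze an inefficient joint decoder and an efficient decoder that examines each sample separately. Unequal amplitudes have been studied for Gaussian measurements and for fading multiple access \cite{scarlett,kowshik}, with upper and lower bounds that in general do not meet.

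Recently, Li, Chai, Rao and Zhang \cite{li} introduced a model that combines log-normal loads, dilution, the $\mathrm{LOD}$ and dispensing errors. They rank the samples by a score that needs no calibration, and they give a blind variant that does not need $k$. Their work raises two questions. How many positives can be found with $\mathcal O(k\log n)$ tests when loads are unequal? How much is lost if the decoder must be fast and knows nothing about the assay?

We answer these questions for $k=\lceil n^\theta\rceil$, i.i.d.\ loads, pools of a given size proportional to $n/k$, and every fixed monotone assay. The contributions are the following.
\begin{enumerate}
\item We give an explicit lower bound $\beta(c)$ on the fraction of positives missed with $ck\ln(n/k)$ tests on three random designs. It holds even if the decoder knows the model and has unlimited time. A weaker bound holds for every one-stage design with the given pool size (Theorem~\ref{thm:lower}).
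\item We give a near-linear-time blind decoder that attains $\beta(c)$ on the coupled design, up to an arbitrarily small slack (Theorem~\ref{thm:blind}). It uses the score of \cite{li} as a substitute for the unknown load, and uses the positives already found to expose weaker ones.
\item We determine the threshold for exact recovery on the coupled design with a large resolution parameter, and attain it blindly (Theorem~\ref{thm:exact}). No decoder does better on the near-constant column design.
\item We apply the results to the model of \cite{li}, with loads that scale with the pool size. Exact recovery with $\mathcal O(k\log n)$ Bernoulli tests is then impossible. When dispensing errors are small, finding the positives that are diluted to at least a fraction $\xi$ of the $\mathrm{LOD}$ takes $c=\mathcal O(1/\xi)$ with our scheme and $c=\Omega(1/\xi^2)$ with score ranking (Corollary~\ref{cor}).
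\end{enumerate}

Several tools are borrowed. The seeded ring design and the clean-up by expansion follow \cite{optimal,spex,spot}. Our statistic is a version of Hoeffding's universal test \cite{hoeffding,ck}. The shift argument in Appendix~\ref{app:blind} is modeled on proofs of threshold saturation \cite{yedla}, and coupled codes are known to be universal when the decoder knows the channel \cite{kudekar}. The converse for random designs uses an idea from interference networks \cite{bandemer}. What is new is the treatment of a continuum of unobserved loads and an unknown response. Monotonicity reduces the limit to a one-dimensional minimization, and it makes the score an adequate description of a load.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:lower} states the lower bounds, Section~\ref{sec:alg} presents the decoder and its guarantees, and Section~\ref{sec:app} treats log-normal loads. Section~\ref{sec:end} concludes. All proofs are in the appendices.

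\textit{Notation:} We write $h$ for binary entropy and $\KL$ for relative entropy, both in nats, and identify a number in $[0,1]$ with a Bernoulli law. The multiset $\pi$ with a point $u$ added is $\pi+u$. ``W.h.p.'' means with probability tending to one as $n\to\infty$, all other parameters being fixed.

\section{Problem Formulation}\label{sec:model}
\subsection{System Model}
Fix $\theta\in(0,1)$ and $c,\lambda>0$. Let $k=\lceil n^\theta\rceil$ and $\Lambda=\ln(n/k)$. There are $m=(c+o(1))k\Lambda$ tests, and pools have size $(1+o(1))s$, where $s=\lambda n/k$. The set $\cS$ of positives is a uniformly random $k$-subset of the $n$ samples. Each $j\in\cS$ has an independent \emph{rank} $u_j$, uniform on $(0,1)$, which is the quantile of its load.

An \emph{assay} is a measurable map $f$ from finite multisets of ranks to $[0,1]$. We assume that it is \emph{monotone}: adding a rank or increasing one does not decrease $f$. Given the pools, $\cS$ and the ranks, the outcomes $y_i\in\{0,1\}$ are independent. A pool of size $s'$ whose positives have ranks $\pi$ is positive with probability $f_n(s',\pi)$, where
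\begin{equation}\label{eq:limit}
\sup_{|\pi|\le r}|f_n(s',\pi)-f(\pi)|\to0\quad\text{for every fixed $r$ and every sequence $s'=(1+o(1))s$.}
\end{equation}
Boolean, bit-flip and threshold tests are cases in which $f_n=f$ depends only on $|\pi|$.

In the model of \cite{li}, a pool is positive if $\sum_j(1+\epsilon_j)x_j\ge\mathrm{LOD}\cdot\sum_j(1+\epsilon_j)$. The sums run over its members, and $x_j$ is the load, which is zero for negatives. The errors $\epsilon_j$ are drawn afresh for each pool from $\mathcal N(0,\sigma_\epsilon^2)$ truncated to $[-\epsilon_{\max},\epsilon_{\max}]$, with $\sigma_\epsilon>0$ and $0<\epsilon_{\max}<1$. We take the scaling in which diluted loads are comparable to the $\mathrm{LOD}$. With $\mu$ and $\sigma_x>0$ fixed and $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:lognormal}
x_j=\mathrm{LOD}\cdot s\,\xi(u_j),\qquad \log_{10}\xi(u)=\mu+\sigma_x\Phi^{-1}(u),\qquad f(\pi)=\PP\Big(\sum_{u\in\pi}(1+\epsilon_u)\xi(u)\ge1\Big).
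\end{equation}
Condition \eqref{eq:limit} holds here. Indeed, the pool volume is $(1+o(1))s$ w.h.p. The sum in \eqref{eq:lognormal} is below $1/2$ if every $\xi(u)<1/(4r)$, and otherwise it has density $\mathcal O(r)$.

\subsection{Pooling Designs}
In the \emph{Bernoulli design}, each sample enters each pool independently with probability $\lambda/k$. In the \emph{near-constant column design}, each sample makes $\lceil sm/n\rceil$ independent uniform picks among the pools. A sample enters a pool once, however often it picks it.

The \emph{coupled design} has an integer parameter $N$, called the resolution. Each sample is assigned independently and uniformly to one of $L=N^5$ sample blocks. There are $L$ ring test blocks and $N^4$ seed test blocks, each with $m_0=\lfloor m/(L+N^4)\rfloor$ pools. A sample in block $b$ makes $d=\lceil sLm_0/(Nn)\rceil$ independent uniform picks in each of the ring blocks $b,\dots,b+N-1$ (mod $L$). If $b\le N$, it is a \emph{seed sample} and also makes $d$ picks in every seed block. Thus every test block \emph{sees} $N$ sample blocks. The design depends only on $n,m,s$ and $N$, and
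\[
Nd=(\lambda c_N+o(1))\Lambda,\qquad c_N=c/(1+1/N).
\]

\subsection{Recovery Criteria}
A decoder receives the design and the outcomes, and returns a set $\hat\cS$. Its \emph{miss rate} is $\miss=|\cS\setminus\hat\cS|/k$. In lower bounds we require only that $|\hat\cS|\le kn^{o(1)}$, so many false positives are allowed. \emph{Exact recovery} means $\hat\cS=\cS$. A decoder is \emph{blind} if it uses no information about $k$, the loads or $f_n$.

\section{Limits of Decoding for a Known Assay}\label{sec:lower}
The ranks in a pool converge to a Poisson process $\Pi$ on $(0,1)$ of intensity $\lambda$. Let $Y$ be Bernoulli with mean $f(\Pi)$, and define
\[
H(\beta)=H\big(Y\mid\Pi\cap(\beta,1)\big)=\E\,h\big(\E[f(\Pi)\mid\Pi\cap(\beta,1)]\big),\qquad G_c(\beta)=cH(\beta)-\beta .
\]
The function $H$ is continuous and nondecreasing (Appendix~\ref{app:pre}). Let
\begin{equation}\label{eq:beta}
\beta(c)=\text{the smallest minimizer of $G_c$ on $[0,1]$},\qquad c_1=\sup_{0<\beta\le1}\frac{\beta}{H(\beta)-H(0)} .
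\end{equation}
Thus $\beta(c)$ is the point where the lower convex envelope of $H$ reaches slope $1/c$. It is nonincreasing in $c$, and it is zero exactly when $c\ge c_1$.

\begin{theorem}[Known Assay]\label{thm:lower}
Consider any monotone assay and any decoder with $|\hat\cS|\le kn^{o(1)}$. The decoder may know $k$ and $f_n$.
\begin{enumerate}
\item[(i)] Let $\eta>0$. On the Bernoulli design, on the near-constant column design, and on the coupled design with any sufficiently large $N$, we have $\miss\ge\beta(c)-\eta$ w.h.p.
\item[(ii)] On every one-stage design whose pools all have size $(1+o(1))s$, and for every $c'>c$,
\[
\liminf_{n\to\infty}\E[\miss]\ \ge\ \max_\beta\big\{\beta-c\,(H(\beta)-H(0))\big\}\ \ge\ (1-c/c')\,\beta(c').
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
Identifying a positive requires $\Lambda$ nats, and a positive that is not identified acts as noise. The minimization in \eqref{eq:beta} balances these two effects. For interchangeable positives $H$ is concave, so $\beta(c)$ takes only the values $1$ and $0$. Intermediate miss rates arise from unequal loads.
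\end{remark}

\section{Blind Decoding Algorithm for an Unknown Assay}\label{sec:alg}
\subsection{Stratified Score Algorithm}
We use the coupled design. The \emph{score} $X_j$ is the fraction of the $Nd$ ring picks of sample $j$ that test positive. This is the score of \cite{li} up to an affine map. Draw one offset $\omega$ uniformly from $[0,1)$. The \emph{label} of $j$ is $\lfloor NX_j+\omega\rfloor$, and its \emph{cell} is the pair (block, label).

The decoder keeps a set $\cD$ of declared samples. The \emph{$\cD$-symbol} of a test consists of its outcome and of the set of cells of the members of $\cD$ in its pool. Each test block has at most $2^{N(N+1)+1}$ possible symbols. Let $P_a$ be the empirical law of the $\cD$-symbols in test block $a$. Let $P_{j,a}$ be the empirical law of the $(\cD\setminus\{j\})$-symbols at the $d$ picks of $j$ in $a$. Summing over the test blocks in which $j$ picks, set
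\begin{equation}\label{eq:stat}
T_j(\cD)=d\sum_a\sum_zP_{j,a}(z)\ln\frac{P_{j,a}(z)}{P_a(z)+\gamma},\qquad\gamma=N^{-3}2^{-N(N+1)-1}.
\end{equation}
This statistic is large when the pools of $j$ behave differently from other pools whose declared members have similar scores.

\begin{algorithm}
\caption{Stratified Score Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Coupled design of resolution $N$, outcomes $y$.
\STATE Compute all scores and labels, and set $\cD\leftarrow\emptyset$.
\STATE \emph{Growth.} Repeat $N^7$ times: $\cD\leftarrow\cD\cup\{j:T_j(\cD)\ge(1+1/N)\ln(n/m)\}$.
\STATE \emph{Clean-up, for exact recovery only.} Repeat $\lceil\log_2n\rceil$ times: $\cD\leftarrow\{j:T_j(\cD)\ge(1+1/N)\ln n\}$.
\RETURN $\hat\cS=\cD$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is blind. For fixed $N$, growth takes $\mathcal O(n\log n)$ operations and clean-up takes $\mathcal O(n\log^2n)$. The constants grow very fast with $N$, and we make no claim about practical population sizes.

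\subsection{Theoretical Performance Guarantees}
\begin{theorem}[Unknown Assay]\label{thm:blind}
For every $\eta\in(0,1)$ there is $N_0=N_0(\eta,c,\lambda)$ with the following property. For every $N\ge N_0$ and every monotone assay, the output of the growth phase satisfies w.h.p.
\[
\miss\le\beta\big((1-\eta)c\big)+\eta\qquad\text{and}\qquad|\hat\cS\setminus\cS|=o(k).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:blind}.\end{proof}

\begin{remark}
As $\eta\to0$, this matches Theorem~\ref{thm:lower}(i) except at the countably many jumps of $\beta(\cdot)$. Theorem~\ref{thm:lower}(ii) gives a comparison with all designs of the same pool size. Suppose that an informed scheme has expected miss rate at most $\delta$ with $m$ tests, and let $\alpha>0$. Then the blind scheme with $(1+2\alpha)m$ tests has miss rate at most $(1+1/\alpha)\delta$, plus an arbitrarily small term. In particular, $c_1$ is the threshold for an arbitrarily small miss rate over all such designs.
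\end{remark}

Exact recovery also depends on the very weakest positives. Put $f_*(\pi)=\lim_{u\downarrow0}f(\pi+u)$ and $\psi_t(p,q)=p^tq^{1-t}+(1-p)^t(1-q)^{1-t}$. Define
\[
R_t=\E\,\psi_t\big(f(\Pi),f_*(\Pi)\big),\qquad c_2=\inf_{0<t<1}\frac{t+\theta/(1-\theta)}{\lambda\ln(1/R_t)} .
\]
Both $c_1$ and $c_2$ may be infinite.

\begin{theorem}[Exact Recovery]\label{thm:exact}
Fix a monotone assay, and let $N$ be sufficiently large in terms of $f,c,\lambda,\theta$.
\begin{enumerate}
\item[(i)] If $c>\max(c_1,c_2)$, Algorithm~\ref{alg} with clean-up returns $\cS$ w.h.p.
\item[(ii)] If $c<\max(c_1,c_2)$, every decoder returns $\cS$ with probability $o(1)$, both on the coupled design and on the near-constant column design.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\begin{remark}
For $f(\pi)=\mathbb I(|\pi|\ge r)$ we obtain $c_1=1/h(\PP(|\Pi|<r))$ and $R_t=1-\PP(|\Pi|=r-1)$, which gives the two constants of \cite{spot}. For $r=1$ and $\lambda=\ln2$, the threshold is $\max\{1/\ln2,\ \theta/((1-\theta)\ln^22)\}$, the optimal constant of \cite{optimal}. One decoder reaches all these thresholds without being told the model.
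\end{remark}

\section{Application to Log-Normal Loads}\label{sec:app}
By \emph{score ranking} we mean any decoder that outputs the samples of highest score, at most $kn^{o(1)}$ of them. As in \cite{li}, this score adds a fixed reward for each positive test and subtracts a fixed penalty for each negative test.

\begin{corollary}\label{cor}
Consider the model \eqref{eq:lognormal}.
\begin{enumerate}
\item[(i)] We have $\beta(c)>0$ for every $c$. Hence exact recovery on the Bernoulli design fails w.h.p.\ for every $c$.
\item[(ii)] There are $b,C>0$, depending only on $\lambda,\mu,\sigma_x$, with the following property. Let $0<\beta\le b/2$, $\xi=\xi(\beta)$ and $\epsilon_{\max}\le\xi/8$. Then $\beta(c)\le\beta$ for $c\ge C/\xi$. In contrast, score ranking on the Bernoulli design has $\miss\ge\beta-o(1)$ w.h.p.\ for $c\le1/(C\xi^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

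\begin{remark}
Theorems 1 and 2 of \cite{li} assert exact recovery with $\mathcal O(k\log n)$ Bernoulli tests, under a condition that \eqref{eq:lognormal} meets when $\lambda=1/2$ and $\mu$ is large. Part (i) shows that they cannot hold as stated. Their proofs apply Bernstein's inequality to terms that are independent only conditionally on the loads.
\end{remark}

\section{Conclusion}\label{sec:end}
For i.i.d.\ loads, a monotone assay and a given pool size, we determined the optimal miss rate and the exact recovery threshold of the coupled design at large resolution. To first order, neither is harmed by requiring the decoder to be fast and blind. We have not shown that $\beta(c)$ or $c_2$ is optimal over all designs. Choosing the pool size without knowing the assay, and making the constants practical, are also left open.

\appendices
\section{Preliminaries}\label{app:pre}
Since $|h(p)-h(q)|\le h(|p-q|)$ and $h$ is concave, variables with values in $[0,1]$ satisfy
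\begin{equation}\label{eq:cont}
\E|X-X'|\le\delta\le1/2\quad\Longrightarrow\quad|\E h(X)-\E h(X')|\le h(\delta).
\end{equation}
Hiding a further interval of length $\delta$ changes the conditional mean of $f$ by at most $2\lambda\delta$ in $L^1$, so $H$ is continuous. It is nondecreasing because conditioning reduces entropy.

We use two standard facts on Poisson processes \cite{last}. The Mecke formula, which also holds with independent marks, is $\E\sum_{u\in\Pi}F(u,\Pi-u)=\lambda\int\E F(u,\Pi)\,du$. The Poincar\'e inequality is $\operatorname{Var}F(\Pi)\le\lambda\int\E(F(\Pi+u)-F(\Pi))^2du$. Put
\[
g(u)=\E f(\Pi+u),\qquad g_0=\E f(\Pi).
\]

\begin{lemma}\label{lem:round}
Partition $(0,1)$ into finitely many intervals. Let $\tilde f$ be the conditional mean of $f(\Pi)$ given the numbers of points in them. Let $u$ be uniform on $(0,1)$, and let $u'$ be uniform on the interval containing $u$. Then $\E|f-\tilde f|\le\lambda\,\E|g(u)-g(u')|$.
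\end{lemma}
\begin{proof}
Obtain $\Pi'$ by resampling each point within its interval, at an independent uniform time in $[0,1]$. At each fixed time the configuration has the law of $\Pi$. By the Mecke formula, the expected sum of the absolute changes of $f$ is $\lambda\E|f(\Pi+u)-f(\Pi+u')|$. By monotonicity this equals $\lambda\E|g(u)-g(u')|$. Finally, $\E|f-\tilde f|\le\E|f(\Pi)-f(\Pi')|$.
\end{proof}

Let $w$ be the number of sample blocks that a test block sees. We regard the two uncoupled designs as having $L=w=1$, $m_0=m$, $d=\lceil sm/n\rceil$ and no seeds. Let $\pi_i$ be the multiset of ranks in pool $i$, each marked with its sample block. Give the points of $\Pi$ independent uniform marks among the $w$ blocks seen. Generate $y_i=\mathbb I(\zeta_i\le f_n)$ from independent uniform variables $\zeta_i$.

\begin{lemma}\label{lem:local}
In each of the three designs, fix a test block, an event $\mathcal E$ and $\delta>0$. Except with probability $n^{-\omega(1)}$, uniformly in $\mathcal E$, the fraction of tests in the block with $(\pi_i,\zeta_i)\in\mathcal E$ is within $\delta$ of $\PP((\Pi,\zeta)\in\mathcal E)$. The same holds when one positive is removed.
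\end{lemma}
\begin{proof}
Each positive lies in a given pool independently with probability $(\lambda+o(1))/k$, so $\pi_i\to\Pi$ in total variation. In the designs with picks, changing the block, rank and picks of one positive changes the fraction by $\mathcal O(1/k)$, and changing one $\zeta_i$ changes it by at most $1/m_0$. Apply McDiarmid's inequality. In the Bernoulli design, the tests are independent given the ranks, and one rank changes the conditional mean by $\mathcal O(1/k)$.
\end{proof}

By the Chernoff bound, all pools have size $(1+o(1))s$ w.h.p. By \eqref{eq:limit}, there are then $r_n\to\infty$ and $\delta_n\to0$ such that $|f_n-f|\le\delta_n$ for pools with at most $r_n$ positives, even after one sample is added or removed. Call test $i$ \emph{safe} if $|\pi_i|\le r_n$ and $|\zeta_i-f(\pi_i)|>\delta_n$. Safety does not depend on the negatives. W.h.p.\ all but $o(m)$ tests are safe, and every safe test has outcome $Y_i:=\mathbb I(\zeta_i\le f(\pi_i))$.

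\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We may assume that the decoder is deterministic. Number the positives at random and reveal their ranks. For each positive $j$, also reveal a group $\Gamma_j$ of $n'=\lfloor n/(2k)\rfloor$ samples, made of $j$ and randomly chosen negatives. The groups are disjoint. In part (i) each group is taken within one sample block, which is possible w.h.p. The positions $\sigma_j\in\Gamma_j$ are then independent and uniform, and $\ln n'=\Lambda+\mathcal O(1)$. By the AM--GM inequality,
\begin{equation}\label{eq:list}
\prod_j\big(1+|\hat\cS\cap\Gamma_j|\big)\le(1+|\hat\cS|/k)^k=e^{o(m)}.
\end{equation}

\subsection{Random Designs}
Condition on typical blocks and ranks. Thus each block has $(1+o(1))k/L$ positives, whose empirical rank distribution tends to the uniform one. Let $\beta=\beta(c)$, and assume $\beta>\eta$. Let $V$ be the set of non-seed positives of rank at most $\beta$, and let $U$ be the set of all other positives. Reveal $\sigma_U$.

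W.h.p.\ the vector $y$ differs from $Y=(Y_i)$ in $o(m)$ places. So $\hat\cS$ is the output of one of $e^{o(m)}$ fixed decoders applied to $Y$, one for each pattern of differences.

We compare the design with a \emph{reference law}, under which each sample enters each pool available to it independently with probability $p$. For the Bernoulli design, $p=\lambda/k$ and the two laws agree. Otherwise take $p=1-e^{-d/m_0}$, which corresponds to a Poisson number of picks per test block, of mean $d$. The true law of a non-seed column has density at most $(e\sqrt d)^w$ with respect to the reference law, and a polylogarithmic bound also holds for seed columns. Hence any $k$ columns have joint density $e^{o(m)}$.

For a set $T$ of positives, let $q_T(\cdot)$ be the reference law of $Y$ given the columns of $T$. It is a product over tests. Let $H_a(T)$ be the corresponding conditional entropy of one outcome in test block $a$. Let $\beta_a(T)$ be the fraction of the positives seen by $a$ that lie outside $T$.

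\subsubsection{The weakest positives are the cheapest to hide}
We claim that, uniformly in $T$,
\begin{equation}\label{eq:rearr}
H_a(T)\ge H(\beta_a(T))-o(1),
\end{equation}
with equality up to $o(1)$ if the hidden positives are the weakest ones seen by $a$.

Suppose that a visible positive is weaker than a hidden one, and let $z,z'$ be their respective entries in the pool. Given the other visible entries, let $F(z,z')$ be the mean of $f$. Monotonicity gives $F(0,0)\le F(1,0)\le F(0,1)\le F(1,1)$. The two-point variables $\E[F\mid z]$ and $\E[F\mid z']$ therefore have the same mean and the same weights, and the second is at least as spread out. As $h$ is concave, exchanging the roles of the two positives does not increase the entropy. So it suffices to prove the case of equality.

Cut $(0,1)$ into $M$ equal intervals. Define $f^-$ by rounding ranks down and deleting those in the first interval. Define $f^+$ by rounding up, with $f^+=1$ if the last interval is occupied. Then $f^-\le f\le f^+$. Shifting by one interval shows that $\E(f^+-f^-)(\Pi)\le\lambda/M$. Both functions depend only on the $M$ counts, which converge in total variation to those of $\Pi$. By \eqref{eq:cont}, hiding the ranks below a grid point $\beta'$ gives entropy within $2h(\lambda/M)+o(1)$ of $H(\beta')$. Monotonicity in $\beta'$ and continuity of $H$ give the claim as $M\to\infty$.

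\subsubsection{A bound on likelihood ratios}
Under the reference law, $-\ln q_T(Y)$ is a sum of independent nonnegative terms $W$ with $\E e^{W/2}\le2$. A deviation of $\delta m$ from its mean thus has probability $e^{-\Omega(m)}$. This absorbs both the density $e^{o(m)}$ and the $2^k$ choices of $T$. So w.h.p.
\begin{equation}\label{eq:aep}
\ln q_T(Y)=-m_0\sum_aH_a(T)+o(m)\quad\text{for all }T.
\end{equation}

For $J\subseteq V$, let $p_J$ be the true law of $Y$ given the design and $\sigma_{U\cup J}$. It is an average over the possible positions of $V\setminus J$. Split this average according to the set $K\subseteq V\setminus J$ on which the positions are correct. Columns at wrong positions are independent of $Y$ and of the true columns. Averaging over them gives
\[
\E[p_J(Y)\mid\sigma,Y,\text{true columns}]\le e^{o(m)}\sum_{K\subseteq V\setminus J}(n')^{-|K|}q_{U\cup J\cup K}(Y).
\]
Apply Markov's inequality with a factor $4^k$, a union bound over $J$, and \eqref{eq:aep}. W.h.p., for all $J$,
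\begin{equation}\label{eq:ratio}
\ln\frac{p_J(Y)}{(n')^{|J|}q_U(Y)}\le\max_{J\subseteq B\subseteq V}\Big\{m_0\sum_a\big(H_a(U)-H_a(U\cup B)\big)-|B|\Lambda\Big\}+o(m).
\end{equation}

Seed test blocks contribute zero to this sum. Every ring block that sees no seed sample has $H_a(U)=H(\beta)+o(1)$, and at most $2N$ ring blocks see one. Write $\beta_a=\beta_a(U\cup B)$. The average of $\beta_a$ over ring blocks is $|V\setminus B|/k+o(1)$. By \eqref{eq:rearr}, the expression in braces is at most
\[
-k\Lambda\Big(\frac1L\sum_a\big(G_c(\beta_a)-G_c(\beta)\big)-\mathcal O(1/N)-o(1)\Big),
\]
where the term $\mathcal O(1/N)$ is absent for uncoupled designs.

Every summand is nonnegative. If $|J|\ge\eta k/2$, at least a fraction $\eta/8$ of the ring blocks have $\beta_a\le\beta-\eta/4$. Their summands are bounded away from zero, because $\beta$ is the smallest minimizer. Hence, for large $N$, there is $\kappa>0$ such that w.h.p.\ \eqref{eq:ratio} is at most $-\kappa m$ for all such $J$.

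\subsubsection{Change of measure}
Fix $J$ and one of the decoders of $Y$. By \eqref{eq:list},
\[
\PP\Big(\sigma_J\subseteq\hat\cS,\ p_J(Y)\le(n')^{|J|}e^{-\kappa m}q_U(Y)\Big)\le e^{-\kappa m}\,\E\sum_yq_U(y)\prod_{j\in J}|\hat\cS(y)\cap\Gamma_j|\le e^{-\kappa m+o(m)}.
\]
Take a union bound over $J$ and over the decoders. W.h.p.\ fewer than $\eta k/2$ members of $V$ are found. Since $|V|\ge(\beta-\eta/2)k$ for large $N$ and $n$, part (i) follows.

\subsection{Arbitrary Designs}
Fix the design and any $\beta$. Reveal the positions of the positives of rank above $\beta$. Let $V$ be the set of the others, and let $Z$ denote everything revealed. The ranks in each pool converge to $\Pi$ in total variation, and $Z$ determines those above $\beta$. Hence
\[
I(\sigma_V;y\mid Z)\le\sum_i\big(H(y_i\mid Z)-H(y_i\mid Z,\sigma_V)\big)\le m\big(H(\beta)-H(0)+o(1)\big).
\]
Also $H(\sigma_V\mid Z)=\beta k\ln n'$. Describe each $\sigma_j$ by saying whether it lies in $\hat\cS$ and then giving its index. By \eqref{eq:list}, this shows $H(\sigma_V\mid y,Z)\le k\E[\miss]\ln n'+o(m)$. The first inequality of (ii) follows. For the second, take $\beta=\beta(c')$ and use $G_{c'}(\beta)\le G_{c'}(0)$.\hfill$\square$

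\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}
Here $o_N(1)$ denotes a term that tends to zero as $N\to\infty$, at a rate depending only on $c$ and $\lambda$.

\subsection{Classes and Ideal Symbols}
The \emph{class} of a rank $u$ is $\lfloor Ng(u)+\omega\rfloor$. For almost every $\omega$, the set of $u$ with $Ng(u)+\omega\in\mathbb Z$ is null. Fix such an $\omega$. Class $q$ is an interval $I_q$ on which $g$ varies by at most $1/N$. We ignore classes of length zero. For this partition, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:tilde}
\E|f-\tilde f|\le\lambda/N.
\end{equation}
A marked configuration \emph{occupies} cell $(b,q)$ if it has a point of $I_q$ with mark $b$. Let $P^0$ be the joint law of $Y$ and the set of cells occupied by $\Pi$. Define $P^u$ in the same way, but with $Y$ drawn from $f(\Pi+u)$.

The \emph{ideal symbol} of test $i$ for sample $j$ has two parts. The first is the set of (block, class) pairs of the members of $\cS\setminus\{j\}$ in the pool. The second is the outcome that the pool gives when $j$ is in it. Ideal symbols for $j$ do not depend on the picks of $j$.

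By Lemma~\ref{lem:local} and the paragraph after it, w.h.p.\ the following holds uniformly over samples and test blocks. The ideal symbols for $j$ have empirical law $P^{u_j}+o(1)$ if $j$ is positive, and $P^0+o(1)$ if $j$ is negative. The symbols formed from all of $\cS$, the classes and the actual outcomes also have empirical law $P^0+o(1)$.

The picks of $j$ sample independently from these laws, and $d\to\infty$. Hence w.h.p.\ all but $o(k)$ positives see the empirical law $P^{u_j}+o(1)$ at their picks in each block. These positives have $X_j=g(u_j)+o(1)$. So only $o(k)$ positives are \emph{mislabeled}, meaning that their label differs from their class.

The sum over tests of the squared number of picks by positives has mean $\mathcal O(m)$. By Cauchy--Schwarz, any set of $o(m)$ tests therefore receives only $o(d)$ picks from all but $o(k)$ positives.

\subsection{False Positives}
A \emph{pattern} assigns a symbol to each test. Fix a pattern, and let $Q_a$ dominate its empirical law in block $a$ pointwise. The $d$ picks of a sample in $a$ have a given empirical law $P$ with probability at most $\exp(-d\sum P\ln(P/Q_a))$ \cite{ck}. There are $n^{o(1)}$ possible empirical laws, so
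\begin{equation}\label{eq:null}
\PP\Big(d\sum_a\sum_zP_{j,a}(z)\ln\frac{P_{j,a}(z)}{Q_a(z)}\ge\tau\Big)\le n^{o(1)}e^{-\tau}.
\end{equation}
For a fixed pattern, each negative thus passes the growth threshold independently with probability at most $(k/n)^{1+1/N-o(1)}$. For fixed $\delta>0$, the probability that $\delta k$ negatives pass is at most $\exp(-\delta k\Lambda/(2N))$.

Condition on the blocks, ranks and picks of the positives and on the $\zeta_i$. The outcomes $Y_i$, together with an arbitrarily labeled subset of $\cS$, generate at most $(N+2)^k$ patterns. If $|\cD\setminus\cS|\le\delta'k$, the actual pattern of $\cD$ differs from one of these in $(\mathcal O(\delta')+o(1))m$ tests. For small $\delta'$, it therefore lies in a family of at most $\exp(\delta k\Lambda/(4N))$ patterns that does not depend on the negatives.

By a union bound, w.h.p.\ no such $\cD$ admits $\delta k$ new negatives. The number of rounds is fixed, so by induction $|\cD\setminus\cS|=o(k)$ throughout the growth phase.

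\subsection{One Round of Growth}
Call cell $(b,q)$ \emph{decoded} if w.h.p.\ $\cD$ contains all but $o(k)$ positives of block $b$ and class $q$. For the analysis only, put $\rho=N^{-1/2}$ and $\bar f=\rho+(1-2\rho)f$. For a set $\cV$ of cells and a test block $a$, let $\cF$ be generated by the occupation indicators of the cells of $\cV$ seen by $a$. Define
\[
F=\E[\bar f(\Pi)\mid\cF],\qquad F_u=\E[\bar f(\Pi+u)\mid\cF],\qquad K_a(u,\cV)=\E\,\KL(F_u\|F).
\]
By convexity of $\KL$, $K_a$ is nondecreasing in $\cV$. It is also nondecreasing in $u$, since $F\le F_u\le F_{u'}$ for $u<u'$. Call $(b,q)$ \emph{ready given $\cV$} if
\begin{equation}\label{eq:ready}
\frac{\lambda c_N}{N}\sum_{a\text{ sees }b}\big(K_a(u,\cV)-N^{-5/2}\big)\ge1+\frac2N\qquad\text{for all }u\in I_q.
\end{equation}

\begin{lemma}\label{lem:step}
If all cells of $\cV$ are decoded, then every cell that is ready given $\cV$ is decoded one round later.
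\end{lemma}
\begin{proof}
Fix $a$ and $u=u_j$. Flip the outcome of a symbol $z$ with probability $\rho$. Let $\varphi(z)$ be the expected log-likelihood ratio of the result, between Bernoulli$(F_u)$ and Bernoulli$(F)$. Then $|\varphi|\le\ln(1/\rho)$ and $\sum P^u\varphi=K_a(u,\cV)$. By Jensen's inequality, $\sum P^0e^\varphi\le1$.

The function $\varphi$ depends only on the outcome and on the cells of $\cV$. On these, actual and ideal symbols agree unless the pool contains a false positive, a mislabeled positive or an undeclared positive of a decoded cell. There are $o(m)$ such pools. Hence $\sum(P_a+\gamma)e^\varphi\le1+N^{-5/2}+o(1)$. Moreover, $\sum P_{j,a}\varphi=K_a(u_j,\cV)+o(1)$ for all but $o(k)$ positives. The log-sum inequality gives
\[
\sum P_{j,a}\ln\frac{P_{j,a}}{P_a+\gamma}\ge\sum P_{j,a}\varphi-\ln\sum(P_a+\gamma)e^\varphi\ge K_a(u_j,\cV)-N^{-5/2}-o(1).
\]
In a ready cell we thus have $T_j(\cD)\ge(1+2/N-o(1))\Lambda$. This exceeds the threshold, since $\ln(n/m)=(1+o(1))\Lambda$.
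\end{proof}

Start from $\cV=\emptyset$ and repeatedly add all ready cells. There are at most $N^7$ cells, so this deterministic process stops within $N^7$ steps, at a set $\cV^*$. By Lemma~\ref{lem:step}, the growth phase decodes all of $\cV^*$.

\subsection{The Set of Decoded Cells}
\subsubsection{Seeds}
The classes that contain a rank with $g(u)-g_0<1/N$ form an interval $(0,\beta_1)$, on which $g-g_0\le2/N$. Apply the Poincar\'e inequality to $\Pi\cap(0,\beta_1)$. It gives $\E\operatorname{Var}(f\mid\Pi\cap(\beta_1,1))\le2\lambda/N$, so $H(\beta_1)-H(0)=o_N(1)$ by \eqref{eq:cont}. In every other class, Pinsker's inequality gives $K_a(u,\emptyset)\ge N^{-2}$ for large $N$. There are $N^4$ seed blocks, so the cells of these classes with $b\le N$ are ready given $\emptyset$.

\subsubsection{A nearly optimal class boundary}
There is a class boundary $\beta_0\in[\beta_1,1]$ with
\begin{equation}\label{eq:b0}
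G_c(\beta_0)\le\min G_c+o_N(1).
\end{equation}
If $\beta(c)\le\beta_1$, take $\beta_0=\beta_1$. Otherwise, let $\tilde H$ and $\tilde Y$ be defined from $\tilde f$. By \eqref{eq:cont} and \eqref{eq:tilde}, $\sup|H-\tilde H|=o_N(1)$.

The function $\tilde H$ is concave on each class. To see this, let $Z_1,Z_2$ be the counts in two adjacent subintervals of equal length, and let $W$ be the process above both. Independence and symmetry give
\[
I(\tilde Y;Z_1\mid Z_2,W)\ge I(\tilde Y;Z_1\mid W)=I(\tilde Y;Z_2\mid W).
\]
The outer terms are consecutive increments of the continuous function $\tilde H$, which proves concavity. Hence one endpoint of a class whose closure contains $\beta(c)$ satisfies \eqref{eq:b0}.

\subsubsection{Propagation on a half-line}
Keep only the classes above $\beta_0$. Consider sample blocks $1,2,\dots$ on a half-line, where test block $a\ge N$ sees blocks $a-N+1,\dots,a$. A state is a set $\cV=\{(b,q):b\le e_q\}$. Start with $e_q=N$ for all $q$. At each step, increase $e_q$ by one whenever $(e_q+1,q)$ is ready. From now on, $e_q\le\infty$ and $\cV$ denote the limits.

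Every cell of $\cV$ with $b\le L$ belongs to $\cV^*$. This follows by induction on the steps. Indeed, on the ring, blocks $L+1,\dots,L+N-1$ are seed sample blocks, and their cells above $\beta_0$ already lie in $\cV^*$.

If $(b,q)$ is ever ready, then so is $(b,q')$ for $q'>q$, from that step on. Thus $e_q$ is nondecreasing in $q$. The set $\mathcal Q$ of classes with $e_q<\infty$ therefore forms an interval $(\beta_0,\beta_2)$. All cells above $\beta_2$ lie in $\cV^*$, so w.h.p.
\begin{equation}\label{eq:missb2}
\miss\le\beta_2+o(1).
\end{equation}
Readiness involves finitely many cells. So for $q\in\mathcal Q$, the cell $(e_q+1,q)$ is not ready given $\cV$. Hence some $v_q\in I_q$ satisfies
\begin{equation}\label{eq:stuck}
\frac\lambda N\sum_{a\text{ sees }e_q+1}K_a(v_q,\cV)\le\frac1c+o_N(1).
\end{equation}

\subsubsection{Shifting the limit state}
Let $\cV^+=\cV\cup\{(e_q+1,q):q\in\mathcal Q\}$. Let $\bar H_a(\cV)=\E h(F)$ in test block $a$. By translation, $\bar H_a(\cV^+)=\bar H_{a-1}(\cV)$ for $a>N$. Therefore
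\begin{equation}\label{eq:tele}
\sum_{a>N}\big(\bar H_a(\cV)-\bar H_a(\cV^+)\big)=\lim_{a\to\infty}\bar H_a(\cV)-\bar H_N(\cV)=H(\beta_2)-H(\beta_0)+o_N(1).
\end{equation}
For the last equality, note that block $N$ has exactly the classes above $\beta_0$ visible, and distant blocks have exactly those above $\beta_2$. The indicators determine the counts in these classes unless two points share a mark, which has probability at most $\lambda^2/N$. Now use \eqref{eq:cont}, \eqref{eq:tilde} and $|\bar f-f|\le\rho$.

We next bound each term of \eqref{eq:tele}. Let $\mathcal Q_a$ be the set of $q\in\mathcal Q$ such that $a$ sees $e_q+1$. The points in the new cells form a Poisson process $\Pi'$, independent of $\cF$, with total mass $\nu=(\lambda/N)\sum_{q\in\mathcal Q_a}|I_q|\le\lambda/N$. The term is at most $\E\,\KL(F'\|F)$, where $F'=\E[\bar f(\Pi)\mid\cF,\Pi']$. All these conditional means lie in $[\rho,1-\rho]$. There are three cases.
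\begin{itemize}
\item If $\Pi'$ is empty, then $|F'-F|\le\nu$, so the divergence is at most $2\nu^2/\rho$.
\item If $\Pi'=\{u\}$ with $u\in I_q$, then $|F'-F_u|\le\nu$ and $\E|F_u-F_{v_q}|\le1/N$. The divergence is $2\ln(1/\rho)$-Lipschitz in its first argument, so its mean is at most $K_a(v_q,\cV)+o_N(1)$. This case has probability at most $\lambda|I_q|/N$.
\item Two or more points occur with probability at most $\nu^2$, and the divergence is at most $\ln(1/\rho)$.
\end{itemize}
The term is thus at most $(\lambda/N)\sum_{q\in\mathcal Q_a}|I_q|\,(K_a(v_q,\cV)+o_N(1))$. Each $q$ lies in $N$ of the sets $\mathcal Q_a$. Summing over $a$ and using \eqref{eq:stuck} and \eqref{eq:tele} gives
\[
H(\beta_2)-H(\beta_0)\le(\beta_2-\beta_0)/c+o_N(1).
\]
Together with \eqref{eq:b0}, this yields $G_c(\beta_2)\le\min G_c+o_N(1)$.

Finally, let $\beta'=\beta((1-\eta)c)$, and suppose that $\beta_2>\beta'$. The minimality of $\beta'$ and the near-minimality of $\beta_2$ give
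\[
\frac{\beta_2-\beta'}{1-\eta}\le c\,\big(H(\beta_2)-H(\beta')\big)\le\beta_2-\beta'+o_N(1).
\]
So in all cases $\beta_2\le\beta'+o_N(1)/\eta$. With \eqref{eq:missb2}, this proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\subsection{Achievability}
Since $c>c_2$, we can fix $t\in(0,1)$, $R\in(R_t,1)$ and $\kappa>0$ such that
\begin{equation}\label{eq:margin}
\lambda c(1-\theta)\ln(1/R)>t+(1-t)\theta+2\kappa.
\end{equation}
Since $c>c_1$, the last bound of Appendix~\ref{app:blind} shows that $\beta_2\to0$ as $N\to\infty$.

\subsubsection{The classes also approximate $f_*$}
The function $f_*$ is a monotone assay. Put $g_*(u)=\E f_*(\Pi+u)$. If $g(u)=g(u')$, then $f(\Pi+u)=f(\Pi+u')$ almost surely. For uniform $v$, the law of $\Pi+v$ is absolutely continuous with respect to that of $\Pi$. So $f(\Pi+v+u)=f(\Pi+v+u')$ almost surely, for almost every $v$. Letting $v\downarrow0$ gives $g_*(u)=g_*(u')$.

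Thus $g_*$ is a monotone function of $g$. Approximate this function by a continuous one, in $L^1$ of the law of $g(u)$. It follows that the bound of Lemma~\ref{lem:round}, applied to $f_*$ and the classes, tends to zero as $N\to\infty$, uniformly in $\omega$.

Let $\cF$ be generated by any set of cells that includes those above $\beta_2$. It determines all class counts, outside an event of probability at most $\lambda\beta_2+\lambda^2/N$. So $\E[f\mid\cF]\to f$ and $\E[f_*\mid\cF]\to f_*$ in $L^1$. The function $\psi_t(p,q)$ is uniformly continuous, and it is nonincreasing in $q$ for $q\ge p$. Since $f\le f_*\le f(\cdot+u)$, we obtain
\begin{equation}\label{eq:hell}
\limsup_{N\to\infty}\ \sup_{u,\omega,\cF}\ \E\,\psi_t\big(\E[f(\Pi)\mid\cF],\,\E[f(\Pi+u)\mid\cF]\big)\le R_t<R.
\end{equation}
The same holds with $\bar f$ in place of $f$.

\subsubsection{Growth leaves $o(k)$ errors}
Jensen's inequality and \eqref{eq:hell} give $K_a(u,\cV^*)\ge t^{-1}\ln(1/R)$ for all $a$ and $u$, when $N$ is large. By \eqref{eq:margin}, $\lambda c\,t^{-1}\ln(1/R)>1$. So every cell is ready given $\cV^*$, and hence belongs to $\cV^*$. The growth phase therefore ends with $|\cD\triangle\cS|=o(k)$ w.h.p.

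\subsubsection{An ideal statistic classifies every sample}
Define $T_j^\circ$ by \eqref{eq:stat}, using ideal symbols and with $Q=P^0+\gamma$ in place of $P_a+\gamma$. By \eqref{eq:null} and a union bound, w.h.p.\ every negative has $T_j^\circ<(1+1/(2N))\ln n$.

For a positive $j$, the picks in block $a$ sample from a law $P'_a=P^{u_j}+o(1)$. For large $N$, H\"older's inequality and \eqref{eq:hell} give
\[
\sum Q^t(P'_a)^{1-t}\le\sum(P^0)^t(P^{u_j})^{1-t}+N^{-3t}+o(1)\le R.
\]
By the log-sum inequality, every probability vector $P$ then satisfies
\[
t\sum P\ln(P/Q)+(1-t)\KL(P\|P'_a)\ge\ln(1/R).
\]
Suppose that $T_j^\circ\le(1+2/N)\ln n$. Sum the last inequality over the test blocks of $j$, of which there are at least $N$, and use \eqref{eq:margin}. For large $N$, the empirical laws of the ideal symbols at the picks satisfy $d\sum_a\KL(P_{j,a}\|P'_a)\ge(\theta+\kappa)\ln n$. By \eqref{eq:null}, this has probability at most $n^{-\theta-\kappa+o(1)}$. So w.h.p.\ every positive has $T_j^\circ>(1+2/N)\ln n$.

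If $|\cD\triangle\cS|=o(k)$, then $P_a=P^0+o(1)$. Since $\gamma>0$, the quantity $T_j/d$ is uniformly continuous in the empirical laws. Hence there is a constant $\delta>0$ with the following property. A clean-up round classifies $j$ correctly unless more than $2\delta d$ of its picks carry a symbol other than the ideal one. Each such pick shares its pool with another sample that is a mislabeled positive or lies in $\cD\triangle\cS$.

\subsubsection{Mislabeled positives}
For a large constant $C$, w.h.p.\ no sample has more than $C$ picks in the pools of any single other sample. Indeed, for a given pair the probability is $\mathcal O(d^2/m_0)^C\le n^{-3}$. Removing $j$ from all pools therefore changes every other score by at most $C/d$.

Let $B_j$ be the set of positives $l\ne j$ that could be mislabeled by a change of at most $C/d$ in the score computed without $j$. This set does not depend on the picks of $j$, and it contains all mislabeled positives other than $j$. Each of its members could be mislabeled by a change of at most $2C/d$ in its actual score. So $\max_j|B_j|=o(k)$ w.h.p.

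A pick of $j$ thus meets $B_j$ with probability $o(1)$. The probability that $\delta d$ picks do so is at most $2^{\mathcal O(d)}o(1)^{\delta d}=n^{-\omega(1)}$. W.h.p.\ this happens for no $j$.

\subsubsection{The errors contract}
Let $E$ and $E'$ be the error sets before and after a clean-up round, with $|E|=o(k)$. Every $j\in E'$ has more than $\delta d$ picks in pools that meet $E\setminus\{j\}$. In particular, $E'$ is empty if $E$ is.

Suppose that $|E'|\ge|E|/2>0$. Let $W$ be the union of $E$ and $\lceil|E|/2\rceil$ members of $E'$. Expose the picks of $W$ one at a time. At least $\delta d|W|/6$ of them repeat an earlier pick. For a fixed set of size $v=o(k)$, each pick repeats with conditional probability at most $vd/m_0=o(1)$. So this event has probability at most $2^{\mathcal O(vd)}o(1)^{\delta vd/6}\le n^{-3v}$. By a union bound, w.h.p.\ no such $W$ exists. The number of errors therefore halves in each round, which proves (i).

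\subsection{Converse}
If $c<c_1$, then $\beta(c)>0$ and Theorem~\ref{thm:lower}(i) applies. Assume $c<c_2$. Let $\Delta=wd$, $\alpha_0=\lim(\ln n)/\Delta$ and $\alpha_1=\theta\alpha_0$. There is $\kappa>0$ such that
\[
\ln(1/R_t)\le t\alpha_0+(1-t)\alpha_1-4\kappa\qquad\text{for all }t\in(0,1).
\]
We shall find one positive and many negatives whose tests look alike. Fix $\delta>0$ much smaller than $\kappa$.

\subsubsection{An intermediate law}
Let $p_0(\pi,y)$ and $p_*(\pi,y)$ be the probabilities of outcome $y$ under $f(\pi)$ and $f_*(\pi)$. Let $\Omega$ be the set of pairs $(\pi,y)$ with
\[
|\pi|\le r,\qquad\min(p_0,p_*)\ge\delta_1,\qquad f(\pi+u_0)-f_*(\pi)\le\delta\delta_1.
\]
Choose $r$ large and $\delta_1$ small, and then $u_0$ small. Restricting $R_t=\sum_y\E\,p_0^tp_*^{1-t}$ to $\Omega$ then loses arbitrarily little, uniformly in $t$.

Up to a null set, split $\Omega$ into finitely many non-null sets $\Omega_z$. On each of them, $y$ is constant, and $p_0$ and $p_*$ vary by a factor of at most $e^\delta$. Let $Q_0(z)$ and $Q_*(z)$ be the probabilities of $\Omega_z$ under the two assays. By H\"older's inequality, $Z_t=\sum_zQ_0^tQ_*^{1-t}$ satisfies
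\[
\ln(1/Z_t)-t\alpha_0-(1-t)\alpha_1\le-3\kappa\qquad\text{on }[0,1].
\]
Choose $t$ maximizing the left side, and let $P=Q_0^tQ_*^{1-t}/Z_t$. Put $A_0=\KL(P\|Q_0)-\alpha_0$ and $A_1=\KL(P\|Q_*)-\alpha_1$. The left side equals $tA_0+(1-t)A_1$, and its derivative is $A_0-A_1$. Whether the maximum is interior or at an endpoint, it follows that
\begin{equation}\label{eq:both}
\KL(P\|Q_0)\le\alpha_0-3\kappa,\qquad\KL(P\|Q_*)\le\alpha_1-3\kappa.
\end{equation}

Fix a sample block without seed samples. To each pick of a sample in this block, attach the pair formed by the ranks of the other positives in the pool and the outcome. Call the sample \emph{ambiguous} if its picks are distinct, all their pairs lie in $\Omega$, and a fraction $P(z)+o(1)$ of them lies in each $\Omega_z$.

\subsubsection{An ambiguous positive}
Choose a set $J$ of $\lfloor k/\ln^2n\rfloor$ positives of the block with ranks below $u_0$. Expose the $\zeta_i$ and the picks of the other positives, and compute $\pi_i$ without $J$. Say that test $i$ has \emph{kind} $z$ in either of the following cases:
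\begin{itemize}
\item $(\pi_i,1)\in\Omega_z$ and $\zeta_i<f_*(\pi_i)-\delta_n$;
\item $(\pi_i,0)\in\Omega_z$ and $\zeta_i>f(\pi_i+u_0)+\delta_n$.
\end{itemize}
Adding one member of $J$ to such a pool produces the stated outcome. The set $J$ touches $o(m)$ tests, so by Lemma~\ref{lem:local} kind $z$ has frequency at least $(1-\delta)Q_*(z)-o(1)$ in each test block.

Call a member of $J$ successful if its picks are distinct and, in each test block, have kind counts equal to a fixed rounding of $dP$. Successes are independent. By \eqref{eq:both}, each has probability at least $e^{2\kappa\Delta}/k$. So w.h.p.\ there is a first successful member $j$.

Given the set of successful members, their picks and those of the others remain independent across members and symmetric within each kind. Another member of $J$ thus enters a pool of $j$ with probability $\mathcal O(|J|\Delta^2/m_0)=o(1)$. Hence $j$ is ambiguous w.h.p.

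\subsubsection{Ambiguous negatives}
Now expose all positives. Safe tests that avoid $j$ and have $(\pi_i,Y_i)\in\Omega_z$ have frequency $Q_0(z)+o(1)$. By \eqref{eq:both}, each negative of the block independently makes distinct picks of such tests, in the required numbers, with probability at least $e^{(3\kappa-o(1))\Delta}/n$. So w.h.p.\ at least $e^{2\kappa\Delta}$ negatives are ambiguous and share no pool with $j$.

\subsubsection{Swapping}
Move the rank $u_j$ from $j$ to one of these negatives. Up to factors $e^{\mathcal O(\delta)}$, the likelihood of each pool of $j$ changes from $p_*$ to $p_0$, and that of each pool of the negative changes from $p_0$ to $p_*$. The proportions of the sets $\Omega_z$ agree. So the total likelihood is multiplied by at least $e^{-\mathcal O(\delta)\Delta-o(\Delta)}\ge e^{-\kappa\Delta}$.

Thus w.h.p.\ the configurations one swap away from the truth have total likelihood at least $e^{\kappa\Delta}$ times that of the truth. Swaps preserve the prior. Moreover, a configuration obtained by one swap from a configuration with support $\hat\cS$ determines the latter. Summing over outcomes and configurations gives $\PP(\hat\cS=\cS)\le e^{-\kappa\Delta}+o(1)$.\hfill$\square$

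\section{Proof of Corollary~\ref{cor}}\label{app:cor}
The log-normal density is bounded. Hence the sum in \eqref{eq:lognormal} over $\Pi\cap(\beta,1)$ has a bounded density apart from its atom at zero, uniformly in $\beta$. The bound does not depend on the error law when $\epsilon_{\max}\le1/2$.

\emph{Part (i).} The points below $\beta$ add $\mathcal O(\beta\xi(\beta))$ to the sum in expectation. Deleting them therefore changes $f$ by $\mathcal O(\beta\xi(\beta))$ in $L^1$. By \eqref{eq:cont}, $H(\beta)-H(0)\le2h(\mathcal O(\beta\xi(\beta)))$. This is $o(\beta)$ as $\beta\to0$, because $\xi(\beta)=\exp(-\Theta(\sqrt{\ln(1/\beta)}))$. So $c_1=\infty$, and Theorem~\ref{thm:lower}(i) applies.

\emph{Part (ii), upper bound.} Define $b$ by $\xi(b)=1/4$, and let $\beta<\beta'\le b$. With probability $\Omega(\xi)$, the process above $\beta'$ has exactly one point, whose relative load lies in $(1-3\xi/4,\,1-\xi/4)$. On this event, $Y=0$ if there is no point below $\beta'$, which has probability at least $e^{-\lambda}$. On the same event, $Y=1$ whenever there is a point in $(\beta,\beta']$.

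Given the visible point, the mutual information between $Y$ and the presence of a point in $(\beta,\beta']$ is thus at least $(1-e^{-\lambda(\beta'-\beta)})e^{-\lambda}$. Therefore $H(\beta')-H(\beta)=\Omega(\xi)(\beta'-\beta)$. Since $H$ is nondecreasing and $\beta\le b/2$, this extends to all $\beta'>\beta$. So $G_c(\beta')>G_c(\beta)$ when $c\ge C/\xi$, and hence $\beta(c)\le\beta$.

\emph{Part (ii), score ranking.} The density bound gives $g(\beta)-g_0=\mathcal O(\xi)$. Also $g(\beta)<1$, and $g_0$ is bounded away from $0$ and $1$. For $c\le1/(C\xi^2)$ we can therefore choose $g'\in(g(\beta),1)$ with $\lambda c\,\KL(g'\|g_0)<1$. Put $\Delta=\lambda c\Lambda$.

By Lemma~\ref{lem:local}, all but $o(k)$ positives are in $(g(u_j)+o(1))\Delta$ positive tests and $(1-g(u_j)+o(1))\Delta$ negative tests. Now condition on the positives and on the $\zeta_i$. Each negative independently enters only safe tests, $\lceil g'\Delta\rceil$ positive ones and $\lfloor(1-g')\Delta\rfloor$ negative ones, with probability $\exp(-\Delta(\KL(g'\|g_0)+o(1)))$. So w.h.p.\ $kn^{\Omega(1)}$ negatives outscore all but $o(k)$ of the positives of rank at most $\beta$. Score ranking misses these positives.\hfill$\square$

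\end{document}
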